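# Learning the Tree Index of Tree-based Retrievers: Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based recommendation models place $N$ items on the leaves of a balanced tree and retrieve them by beam search. The item-to-leaf mapping is learned by alternating heuristics that carry no guarantee. We study how well this mapping can be learned under the unrectified layer-wise softmax loss of the Deep Tree-based Retriever.

When the user–item distribution is given as a finite table and node scores are unrestricted, we find in deterministic polynomial time a mapping whose risk is within a constant factor of the optimum. The constant is large, but it does not depend on $N$, the branch number or the distribution. Alternating updates, by contrast, can stall at a factor of $\log_2N$.

When the model must be compact, we show that no such guarantee is possible, assuming the hardness of continuous learning with errors. There are distributions for which some binary tree admits vanishing risk and almost perfect retrieval with beam size one. Yet every efficient learner that stores $D\le N^{1-\varepsilon}$ bits per node and $D$ shared bits needs beam size $\Omega(N/D)$ for constant recall.

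## 1 Introduction

Recommender systems must select a few items from a very large corpus, and scoring every item with a neural network is too slow. Tree-based models avoid this cost by searching a balanced tree from the root. TDM [2] and JTM [3] made the tree a learned object, and the Deep Tree-based Retriever (DTR) of Liu et al. [1] trains it with a softmax loss on every layer.

These methods rest on the premise that the tree can be learned together with the scores. All of them alternate between fitting scores and reassigning items. Their analyses of Bayes optimality and generalization do not say how the resulting tree compares with the best one.

We examine this premise. A tree can be poor for two reasons. It may scatter the items that one user likes across many subtrees, or it may require routing decisions that a small model cannot represent. The first difficulty turns out to be tractable up to a constant factor, and the second is intractable in general. Our contributions are as follows.

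- For unrestricted scores and any explicitly given user–item distribution, we give a constant-factor approximation of the best tree under the unrectified layer-wise loss (Theorem 2). Users may have any number of items with arbitrary probabilities.
- The main tool is a linear relaxation of conditional entropy, with a rounding inequality that loses only a constant factor (Lemma 4).
- Under the continuous learning with errors assumption, we show that efficiently learned compact models can be almost as poor as uniform guessing (Theorem 3). This happens even though an almost perfect compact model exists and is easy to learn once its tree is revealed.

The results are asymptotic. We have not optimized the approximation constant, which is 4000, and we report no experiments.

## 2 Related Work

We first review tree-based retrieval and then the theory closest to our proofs.

### 2.1 Tree-based Retrieval

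TDM rebuilds its tree by clustering, while JTM and DTR reassign items from the top down according to log-likelihood. Bayes optimality under beam search is studied in [1, 4], and generalization in [1, 5].

Busa-Fekete et al. [6] give a logarithmic approximation for a different objective, the training cost of a label tree. Khanna, Padaki and Waingarten [7] learn partition trees for nearest neighbor search. They compete with halfspace cuts under distributional assumptions and discuss the hardness of the underlying cut problem. Our lower bound allows arbitrary compact scorers.

### 2.2 Theoretical Work

#### 2.2.1 Hierarchical Clustering and Partitioning

If every user has two equally likely items, our objective is the expected height of their lowest common ancestor. This is related to Dasgupta's logarithmic cost [8] and to minimum logarithmic arrangement. For these, [9] and [10] give ratios logarithmic in the number of vertices and in the treewidth, respectively.

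General users behave differently. Replacing a user by random pairs of items turns entropy into Gini impurity, which can be smaller by an unbounded factor. Submodularity alone does not help either, since size-constrained submodular partitioning is hard to approximate from value queries [11].

We borrow several ideas. Allowing polynomially larger sets comes from small-set expansion [12, 13], where the guarantee has a square-root loss. Passing to an optimal subset and certifying it by a flow follows Lang and Rao [14]. Thresholding a power of a vector is familiar from Cheeger's inequality. Our nesting step uses the doubling method [15] and a standard random shift.

#### 2.2.2 Hardness of Learning and Search

Bruna et al. [16] introduced continuous learning with errors, and Song et al. [17] used it to show that periodic neurons are hard to learn. We combine it with hypercontractivity, an established tool for nearest neighbor lower bounds [18].

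## 3 Preliminaries

### 3.1 Problem Definition and Notation

Let $(U,Y)\sim\mathbb P$ be a user and an item, with $Y\in\mathcal Y$ and $|\mathcal Y|=N$. We write $\eta_u(A)=\mathbb P(Y\in A\mid U=u)$, and $\mathbb E_u$ for expectation over $y\sim\eta_u$. Logarithms are in base two, $\mathbb H$ denotes entropy, and $a_+=\max(a,0)$. For a vector $\alpha$ we put $\alpha(S)=\sum_{y\in S}\alpha_y$.

For a partition $\mathcal P$ of $\mathcal Y$, let $\mathcal P(y)$ be the cell containing $y$. Define

$$h(\mathcal P)=\mathbb H(\mathcal P(Y)\mid U),\qquad h^*(s)=\min\{h(\mathcal P):\text{every cell has at most }s\text{ items}\}.$$

### 3.2 Tree-based Model

#### 3.2.1 Tree Index

Fix an ordered tree with branch number $B\ge2$ and $N$ leaves, all at depth $H$. We assume that each node of height $t\ge1$ has between $B^{t-1}$ and $B^t$ leaves below it. This covers complete trees and the recursively halved trees of [1]. A mapping $\pi$ is a bijection between leaves and items. The nodes of height $t$ then partition the items, and we call this partition $\mathcal D_t$.

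#### 3.2.2 Preference Model and Retrieval

A model gives a score $o(u,n)$ to each user and node. Beam search with size $k$ keeps, on each layer, the $k$ highest-scoring children of the nodes kept on the previous layer. Ties are broken by position.

#### 3.2.3 Training Objective

Let $n^j(y)$ be the ancestor of $y$ on layer $j$. The layer-wise loss of [1], without label rectification, is

$$\mathcal L(u,y)=-\sum_{j=1}^H\log\frac{\exp o(u,n^j(y))}{\sum_{n\text{ on layer }j}\exp o(u,n)}.$$

Its expectation is the *risk*. If scores are unrestricted and may equal $-\infty$, the minimum risk for a mapping $\pi$ is

$$F(\pi)=\sum_{t=0}^{H-1}h(\mathcal D_t)\ \ge\ \sum_{t=0}^{H-1}h^*(B^t).\tag{1}$$

Minimizing $F$ is NP-hard when $B$ is part of the input. Indeed, take $H=2$, $N=3B$ and one user uniform on each edge of a graph. The optimum then reveals whether the vertices can be partitioned into triangles.

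## 4 Learning the Tree Index with Unrestricted Scores

In this section there are finitely many users. The input lists the rational numbers $p_u=\mathbb P(U=u)>0$ and $\eta_u(y)$.

We (i) show that alternating updates can fail, (ii) introduce a move that opens a whole new cell, (iii) find such a move by linear programming, and (iv) assemble the resulting partitions into a tree. All proofs are in Appendix A.

### 4.1 Suboptimality of Alternating Updates

The update of [1] sends each item to the candidate node with the largest total log-probability over that item's users, subject to capacity.

**Proposition 1.** *Every mapping satisfies $F(\pi)\le H\min F$. For every complete binary tree there are a distribution and a mapping $\pi$ with $F(\pi)=H\min F>0$, such that the update returns $\pi$ when run with scores optimal for $\pi$.*

### 4.2 Opening a New Cell

Choose an integer $K\ge2$, of polynomial magnitude, such that every positive $\eta_u(y)$ is at least $2^{-K}$. For $z\ge0$ define

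$$\psi(z)=\sum_{i=1}^K\min(z,2^{-i})+\min(z,2^{-K})=\min\Big\{(K+1)z,\ \min_{0\le L<K}(Lz+2^{-L})\Big\}.$$

On $[0,1]$, this is the linear interpolation of $z\log(2/z)$ at $0,2^{-K},\dots,\frac12,1$. We measure the cost of a cell $S$ by

$$f_u(S)=\psi\big(\min\{\eta_u(S),1-\eta_u(S)\}\big),\qquad f(S)=\sum_up_uf_u(S).$$

Each $f_u$ is a concave function of $\eta_u(S)$ and is therefore submodular.

**Lemma 1.** *The function $\psi$ is concave, nondecreasing and subadditive. For $z\in[0,1]$ and $v\in(0,1]$:*

- *(a) $z\le\psi(z)\le Lz+2^{-L}$ for every integer $L\ge0$.*
- *(b) $\psi(vz)\le v\,(2+\log(1/v))\,\psi(z)$.*
- *(c) $h(\{S,\mathcal Y\setminus S\})\le\frac43f(S)$ for every set $S$, and $\sum_{S\in\mathcal P}f(S)\le3h(\mathcal P)$ for every partition $\mathcal P$.*

Given a partition $\mathcal P$, the current loss of item $y$ is

$$\ell_y=\sum_up_u\,\eta_u(y)\log\frac1{\eta_u(\mathcal P(y))},$$

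so that $\ell(\mathcal Y)=h(\mathcal P)$. Let $\mathcal P_S$ be obtained by removing the items of $S$ from their cells and making $S$ a new cell.

**Lemma 2.** $h(\mathcal P_S)\le h(\mathcal P)-\ell(S)+\frac43f(S)$.

We therefore look for a small set whose cost is well below the current loss of its items.

### 4.3 Finding a Cell by Linear Programming

Fix rational prices $\alpha\ge0$, a size $s\ge1$ and a seed item $y_0$ with $\alpha_{y_0}>0$. The variables are $x_y\in[0,1]$, $c_u\in[0,1]$, and $g_{uy},\xi_{uy}$ for $\eta_u(y)>0$. We abbreviate

$$m_u=\mathbb E_u[g_u],\qquad\gamma_{uy}=g_{uy}+\sum_{i=2}^K(g_{uy}-2^im_u)_+.$$

The program $\mathrm{LP}(y_0)$ requires, for all $u$, $y$ and $A\subseteq\mathcal Y$,

$$x_{y_0}=1,\qquad x(\mathcal Y)\le s,\qquad x_y=0\ \text{ if }\alpha_y>\alpha_{y_0},\tag{2}$$

$$(x_y-c_u)_+\le g_{uy}\le x_y,\tag{3}$$

$$\mathbb E_u[\xi_u]\ge\int_0^{c_u}\psi(\eta_u(x\le t))\,dt,\tag{4}$$

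$$-c_u\psi(\eta_u(A))\le\mathbb E_u[\xi_u\mathbf 1_A]\le c_u\psi\big(\mathbb E_u[x\mathbf 1_A]/c_u\big),\tag{5}$$

$$\sum_up_u\,\eta_u(y)(\gamma_{uy}+\xi_{uy})\le\alpha_yx_y.\tag{6}$$

The right side of (5) is zero when $c_u=0$.

Here $x$ relaxes membership in the cell, and $c_u$ records whether the cell holds most of the mass of user $u$. The cost $f_u$ is shared among the items, through $\xi$ if the cell holds most of that mass and through $\gamma$ otherwise. Constraint (6) says that every item can pay its own share.

**Lemma 3.** *A feasible point of $\mathrm{LP}(y_0)$ can be found, or infeasibility decided, in polynomial time. If some set $S_0$ has $|S_0|\le s$ and $f(S_0)<\alpha(S_0)$, then $\mathrm{LP}(y_0)$ is feasible for some seed.*

Thresholding $x$ directly can fail, because most of its mass may be spread thinly over the whole corpus. Raising $x$ to a power above one suppresses that tail. The next lemma shows that the shares still cover the cost afterwards. Put $\theta=\frac18$ and $S_t=\{y:x_y>t\}$.

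**Lemma 4 (Rounding Inequality).** *If (3)–(5) hold for user $u$, then*

$$\int_0^1(1+\theta)\,t^\theta f_u(S_t)\,dt\ \le\ 9\,\mathbb E_u\big[x^\theta(\gamma_u+\xi_u)\big].$$

**Proposition 2.** *Every feasible point of $\mathrm{LP}(y_0)$ has a threshold set $S\ni y_0$ with $|S|\le256s^9$ and $f(S)\le18\,\alpha(S)$.*

### 4.4 Tree Index Construction

For one size $s$, start from the partition into singletons and repeat the following steps.

1. Put $h=h(\mathcal P)$. If $h=0$, stop.
2. Choose a rational $\delta\in[\frac h{400N},\frac h{200N}]$. Choose nonnegative integer multiples $\alpha_y$ of $\delta$ with $\ell_y/25-2\delta\le\alpha_y\le\ell_y/25$.
3. If $\mathrm{LP}(y_0)$ is infeasible for every seed, stop. Otherwise replace $\mathcal P$ by $\mathcal P_S$, with $S$ from Proposition 2.

**Theorem 1.** *In deterministic polynomial time, this procedure yields a partition $\mathcal P$ with cells of size at most $256s^9$, and a rational number $\bar h$ with $h(\mathcal P)\le\bar h\le100\,h^*(s)$.*

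A polynomial increase in cell size multiplies the corresponding height by only a constant. This is why Theorem 1 suffices for the whole tree.

**Theorem 2 (Constant-Factor Tree Learning).** *For every explicitly given rational user–item distribution and every tree shape in Section 3.2.1, a deterministic polynomial-time algorithm finds a mapping $\pi$ with*

$$F(\pi)\ \le\ 4000\sum_{t=0}^{H-1}h^*(B^t)\ \le\ 4000\min_{\pi'}F(\pi').$$

The output has exactly the prescribed shape, with one item per leaf. The middle expression lets every layer choose its own best partition. Hence requiring the layers to be nested also costs only a constant factor.

## 5 Hardness Analysis for Compact Models

The optimal scores in Section 4 may need a large table. A deployed retriever instead has a shared network and a short embedding for each node.

**Definition 1 (Compact Model).** A model is *$D$-compact* if it consists of one shared $D$-bit string and one $D$-bit string per node. A fixed deterministic polynomial-time evaluator computes $o(u,n)$ from $u$, the shared string and the string of $n$.

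Each learner may have its own evaluator. The mapping itself is not counted in $D$. As in [16], we treat samples as real numbers.

**Assumption 1 (Continuous Learning with Errors).** Let $w$ be a uniform unit vector in $\mathbb R^\lambda$, and let $\beta$ be inverse polynomial in $\lambda$. Consider samples

$$(a,\ \sqrt\lambda\langle w,a\rangle+e\bmod1),\qquad a\sim\mathcal N(0,I_\lambda),\quad e\sim\mathcal N(0,\beta^2).$$

No randomized polynomial-time algorithm has non-negligible advantage in distinguishing them from samples whose last coordinate is independent and uniform on $[0,1)$.

Bruna et al. [16] derive this from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors.

**Theorem 3 (Hardness of Compact Tree Learning).** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,\frac12)$. For infinitely many $N=2^H$ there is a random distribution $\mathbb P$, with users of dimension $O(N^\varepsilon)$, for which the following hold on the complete binary tree.*

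- *(a) With probability $1-o(1)$, some mapping $\pi^*$ has an $N^\varepsilon$-compact model with risk $o(1)$, for which beam size one retrieves $Y$ with probability $1-o(1)$. Its scores are inner products of three-dimensional user and node vectors. Given $\pi^*$, such a model can be learned from samples in polynomial time.*
- *(b) A brute-force predictor with accuracy $1-o(1)$ can be learned from samples in polynomial time.*
- *(c) Let $D\le N^{1-\varepsilon}$ and $k=o(N/D)$ be efficiently computable. Let any polynomial-time learner output a mapping and a $D$-compact model from samples. With probability $1-o(1)$ over $\mathbb P$, the training and a fresh instance $(u,y)$, beam search with size $k$ misses $y$, and*

$$\mathcal L(u,y)\ge\big(\tfrac12-o(1)\big)\log^2(N/D).$$

Constant scores have loss $H(H+1)/2$. For $D=N^\varepsilon$, the learner therefore retains a fraction $(1-\varepsilon)^2-o(1)$ of the loss of uniform guessing.

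The conclusion does not depend on the learner's training objective, so it also applies to label rectification. By (b), it holds even though an accurate auxiliary predictor is available. By (a), knowing the tree removes the difficulty.

## 6 Conclusion

With an explicit distribution and unrestricted scores, the tree that minimizes the layer-wise softmax risk can be approximated within a constant factor. With compact scores, and under a lattice assumption, an efficient learner can fail to find any useful tree even when an almost perfect one exists. Positive results for compact models must therefore restrict the data or the competing scorers further.

Our approximation algorithm is not practical in its present form. It remains open to obtain a small constant, a near-linear running time, or a comparable guarantee for the rectified loss.

## Appendix A: Proofs of Lemmas, Propositions and Theorems

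### A.1 Proof of Proposition 1

Every term of $F$ is at most $h(\mathcal D_0)=\mathbb H(Y\mid U)$, which does not depend on the mapping. This proves the first claim.

Pair up the items. Spread half of the user mass evenly over one private user per item, who interacts only with that item. Spread the rest evenly over one user per pair, uniform on that pair. Making partners siblings gives the optimum $F=\frac12$. A mapping $\pi$ that separates all partners at the root has $F(\pi)=H/2$.

Under optimal scores for $\pi$, the private user of $y$ gives probability zero to every node that is not an ancestor of $y$. The total log-probability for $y$ is therefore finite at its ancestors and $-\infty$ elsewhere. Every item stays in place. ∎

### A.2 Proof of Lemma 1

The three general properties hold for each term in the sum defining $\psi$.

(a) The caps in that sum total one, so $\psi(z)\ge z$. Bounding the first $L$ terms by $z$, and any remaining terms by their caps, gives the upper bound.

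(b) If $\psi(z)=(K+1)z$, then $\psi(vz)\le v\psi(z)$. Otherwise $\psi(z)=Lz+2^{-L}$ for some $L$. Put $L'=\lceil\log(1/v)\rceil$ and apply (a) with $L+L'$:

$$\psi(vz)\le v\psi(z)+L'vz\le v(1+L')\psi(z).$$

(c) The argument of $\psi$ in $f_u$ is zero or lies in $[2^{-K},\frac12]$. On this interval, minimizing $Lz+2^{-L}$ over real $L$ gives $\psi(z)\ge z(\log(1/z)+0.91)$. The binary entropy satisfies $\mathbb H_2(z)\le z(\log(1/z)+1.45)$. Since $\log(1/z)\ge1$, we get $\mathbb H_2(z)\le\frac43\psi(z)$, which proves the first claim.

For $z\le\frac12$, concavity of the interpolated function gives

$$\psi(z)\le z\log(2/z)\le\min\{2z\log(1/z),\ \mathbb H_2(z)\}.$$

For a fixed user, the cells of mass at most $\frac12$ thus contribute at most twice the entropy of the partition. There is at most one other cell. It contributes at most its binary entropy, which is at most the entropy of the partition. ∎

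### A.3 Proof of Lemma 2

Fix $u$ and put $z=\eta_u(S)$. By the chain rule, the entropy of $\mathcal P_S(Y)$ given $u$ is

$$\mathbb H_2(z)+(1-z)\,\mathbb H(\mathcal P(Y)\mid Y\notin S,\,U=u).$$

Entropy is at most cross-entropy, so the second term is at most $\sum_{y\notin S}\eta_u(y)\log(1/\eta_u(\mathcal P(y)))$. Average over users and apply Lemma 1(c). ∎

### A.4 Proof of Lemma 3

*Solving the program.* By Lemma 5, the right side of (4) is the maximum of $\sum_yb_y(c_u-x_y)$ over the polymatroid of $A\mapsto\psi(\eta_u(A))$. The greedy algorithm finds a maximizing vertex.

Each side of (5) splits into $K+1$ families of linear inequalities, one for each linear piece of $\psi$. Within a family the dependence on $A$ is additive, so a most violated set is found item by item.

Constraint (6) is separated by choosing the active piece of each positive part. All these inequalities have polynomial bit length, so Lemma 6 applies.

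*Feasibility.* Let $S$ minimize $f-\alpha$ over the subsets of $S_0$. The minimum is negative, so $\alpha(S)>0$. Let $y_0$ have the largest price in $S$ and set $x=\mathbf 1_S$. Then (2) holds.

Apply Lemma 5 to $f-\alpha$ on the ground set $S$. Its minimum is attained at $S$, so some base $b'$ satisfies $\sum_y\min(b'_y,0)=\sum_yb'_y$. This means $b'\le0$. Decompose the base $b'+\alpha$ of $f$ as $\sum_up_ub_u$, where $b_u$ is a base of $f_u$. Then

$$\sum_up_ub_u(y)\le\alpha_y\quad(y\in S),\qquad f_u(S)-f_u(S\setminus A)\le b_u(A)\le f_u(A)\quad(A\subseteq S).\tag{7}$$

In particular, $b_u(y)=0$ when $\eta_u(y)=0$. Extend $b_u$ by zero outside $S$, and put $z=\eta_u(S)$.

If $z\le\frac12$, set $c_u=0$, $g_u=x$ and $\xi_u=0$. Then (3)–(5) hold and $m_u=z$. For $y\in S$,

$$\eta_u(y)\gamma_{uy}\le\eta_u(y)\,\#\{1\le i\le K:z\le2^{-i}\}\le\psi(z)-\psi(z-\eta_u(y))\le b_u(y).$$

If $z>\frac12$, set $c_u=1$, $g_u=0$ and $\xi_{uy}=b_u(y)/\eta_u(y)$. Then (3) holds, and both sides of (4) equal $\psi(1-z)$. For $A\subseteq S$, (7) and subadditivity give

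$$-\psi(\eta_u(A))\le\psi(1-z)-\psi(1-z+\eta_u(A))\le b_u(A)\le\psi(\eta_u(A)).$$

Applying this to $A\cap S$ proves (5) for every $A$.

In both cases $\eta_u(y)(\gamma_{uy}+\xi_{uy})\le b_u(y)$, and both sides vanish outside $S$. Hence (7) gives (6). ∎

### A.5 Proof of Lemma 4

We drop the index $u$. Put $r(t)=\eta(x>t)$ and

$$I_+=\int_c^1t^\theta\psi(r(t))\,dt,\qquad I_-=c^\theta\int_0^c\psi(1-r(t))\,dt,\qquad G=\mathbb E[x^\theta\gamma].$$

Since $f_u(S_t)=\min\{\psi(r(t)),\psi(1-r(t))\}$, the left side of the lemma is at most $\frac98(I_++I_-)$. We prove

$$\mathbb E[x^\theta\xi]\ge\tfrac3{16}I_--\tfrac18I_+,\tag{8}$$

$$G\ge\tfrac14I_+-\tfrac1{16}I_-.\tag{9}$$

The right sides sum to $\frac18(I_++I_-)$, so the lemma follows.

*Proof of (8).* Write

$$x^\theta=c^\theta-\int_0^c\mathbf 1[x\le t]\,\theta t^{\theta-1}dt+\int_c^1\mathbf 1[x>t]\,\theta t^{\theta-1}dt.$$

Multiply by $\xi$ and take expectations. By (4), the first term contributes at least $I_-$. By the lower bound in (5) and $c\le t$, the last term contributes at least $-\theta I_+$.

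For $0<t<c$, put $v=t/c$. The upper bound in (5) and Lemma 1(b) give

$$\mathbb E[\xi\mathbf 1_{x\le t}]\le c\,\psi\big(v(1-r(t))\big)\le t\,(2+\log(1/v))\,\psi(1-r(t)).$$

Moreover,

$$\theta t^\theta(2+\log(1/v))=c^\theta\big(2\theta v^\theta+v^\theta\log v^{-\theta}\big)\le c^\theta\Big(\tfrac14+\tfrac{\log e}e\Big)\le\tfrac{13}{16}c^\theta.$$

The middle term thus contributes at least $-\frac{13}{16}I_-$, which proves (8).

*Proof of (9).* If $m=0$, then (3) gives $I_+=0$ and there is nothing to prove. Otherwise define

$$\nu(\tau)=1+\#\{i\ge2:2^im<\tau\}.$$

On the support of $\eta$ we have $g_y\le2^Km$, and therefore $\int_0^{g_y}\nu(\tau)\,d\tau=\gamma_y$. Apply Lemma 1(a) with $L=2\nu(t-c)$ to get

$$I_+\le2\int_c^1t^\theta\nu(t-c)\,r(t)\,dt+\int_0^\infty(c+\tau)^\theta4^{-\nu(\tau)}d\tau.$$

By (3), the first integral is at most $\mathbb E\big[x^\theta\int_0^{(x-c)_+}\nu\big]\le G$.

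For the second integral, put $M=\max(c,m)$. We have $\nu=1$ on $[0,4m]$, and $\nu=i$ on $(2^im,2^{i+1}m]$ for $i\ge2$. Using $1+2^{i+1}\le9\cdot2^{i-2}$, the integral is at most

$$M^\theta m\Big(5^\theta+\sum_{i\ge2}(1+2^{i+1})^\theta2^{-i}\Big)\le M^\theta m\Big(5^\theta+\frac{9^\theta}{4(1-2^{\theta-1})}\Big)\le2M^\theta m.$$

The last bracket is less than $1.95$.

It remains to bound $M^\theta m$. If $M=m$, Jensen's inequality gives $m^{1+\theta}\le\mathbb E[g^{1+\theta}]\le G$. If $M=c$, concavity gives $(c^\theta-x^\theta)x\le\theta c^\theta(c-x)$ for $0\le x\le c$. Hence

$$c^\theta m\le\mathbb E[x^\theta g]+\mathbb E[(c^\theta-x^\theta)_+x]\le G+\theta c^\theta\int_0^c(1-r(t))\,dt\le G+\theta I_-,$$

where the last step uses $z\le\psi(z)$. In either case $I_+\le4G+\frac14I_-$, which is (9). ∎

### A.6 Proof of Proposition 2

Put $q=1+\theta$ and

$$\Lambda=\sum_y\alpha_yx_y^q=\int_0^1qt^\theta\alpha(S_t)\,dt\ \ge\ \alpha_{y_0}.$$

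Multiply (6) by $x_y^\theta$ and sum over $y$. Lemma 4 then gives $\int_0^1qt^\theta f(S_t)\,dt\le9\Lambda$.

Let $t_0=(2s)^{-8}$. By (2),

$$\int_0^{t_0}qt^\theta\alpha(S_t)\,dt=\sum_y\alpha_y\min(x_y,t_0)^q\le\alpha_{y_0}t_0^\theta s\le\Lambda/2.$$

It follows that $\int_{t_0}^1qt^\theta\big(f(S_t)-18\alpha(S_t)\big)dt\le0$. Some $t\in[t_0,1)$ therefore has $f(S_t)\le18\alpha(S_t)$. This set contains $y_0$ and has at most $s/t_0=256s^9$ items. ∎

### A.7 Proof of Theorem 1

There are at most $N$ nonempty threshold sets, so $S$ is found by checking all of them. Existing cells only shrink, so the size bound is preserved.

By Lemma 2, each move decreases $h$ by at least

$$\ell(S)-\tfrac43f(S)\ge25\alpha(S)-24\alpha(S)\ge\delta\ge\frac h{400N}.$$

Initially $h\le\log N$, and every positive value of $h$ is at least $2^{-K}\min_up_u$. The number of moves is therefore polynomial, and polynomially many bits of precision suffice in step 2. The test $h=0$ is exact, since it asks whether each user's support lies in one cell.

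If the procedure stops with $h=0$, take $\bar h=0$. Otherwise Lemma 3 shows that $\alpha(S)\le f(S)$ whenever $|S|\le s$. Summing over a partition that attains $h^*(s)$, Lemma 1(c) gives $\alpha(\mathcal Y)\le3h^*(s)$. Also $\alpha(\mathcal Y)\ge h/25-2N\delta\ge3h/100$. Take $\bar h=\frac{100}3\alpha(\mathcal Y)$. ∎

### A.8 Proof of Theorem 2

We may assume $H\ge2$ and $h^*(1)=\mathbb H(Y\mid U)>0$, since otherwise every mapping attains the lower bound in (1).

*Nesting.* For $1\le r<H$, apply Theorem 1 with $s=B^r$ to obtain $\mathcal P_r$ and $\bar h_r$. The cells of $\mathcal P_r$ have size at most $B^{9r+8}$. Select $r_1=1$, and let $r_{i+1}$ be the least $r>r_i$ with $\bar h_r\le\bar h_{r_i}/2$, as long as one exists.

Given $r$, let $r_i$ be the last selected index not exceeding $r$. Let $\mathcal Q_r$ be the common refinement of $\mathcal P_{r_i},\mathcal P_{r_{i+1}},\dots$. Its cells have size at most $B^{9r+8}$. By subadditivity of entropy,

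$$h(\mathcal Q_r)\le2\bar h_{r_i}\le4\bar h_r\le400\,h^*(B^r).$$

The partitions $\mathcal Q_r$ become coarser as $r$ grows. We can therefore order the items so that all their cells are intervals.

*Placement.* Assign the items to the leaves in this order, after a uniformly random cyclic shift. For a height $t\ge19$, put $r=\lfloor(t-9)/10\rfloor$.

The cycle of leaves has at most $N/B^{t-1}$ boundaries between nodes of height $t$. A given cell of $\mathcal Q_r$ is thus split by $\mathcal D_t$ with probability at most $B^{9r+9-t}\le2^{-(t-9)/10}$. The chain rule gives

$$h(\mathcal D_t)\le h(\mathcal Q_r)+\sum_{Q\in\mathcal Q_r\text{ split}}\mathbb P(Y\in Q)\,\mathbb H(Y\mid U,\,Y\in Q).$$

Taken over all cells, the last sum would be at most $h^*(1)$. Hence

$$\mathbb E\,h(\mathcal D_t)\le400\,h^*(B^r)+2^{-(t-9)/10}h^*(1).$$

Each height $t\le18$ costs at most $h^*(1)$. Each $r$ serves at most ten heights, and $\sum_{t\ge19}2^{-(t-9)/10}<8$. Therefore

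$$\mathbb E\,F(\pi)\le27\,h^*(1)+4000\sum_{r=1}^{H-1}h^*(B^r).$$

Evaluate all $N$ shifts to within additive error $h^*(1)$ and return the best. This adds at most $2h^*(1)$, and (1) completes the proof. ∎

### A.9 Proof of Theorem 3

*Construction.* Fix an integer $C\ge\max(8,3/\varepsilon)$. Put

$$N=2^{\lceil C\log\lambda\rceil},\qquad d=\lambda^3,\qquad\beta=N^{-5}.$$

Draw independent vectors $\mu_y\sim\mathcal N(0,I_d)$, and a uniform unit vector $w$ supported on the first $\lambda$ coordinates. An instance has a uniform item $y$ and the user $u=(v,z)$, where

$$v=a+\mu_y/\lambda,\qquad z=\sqrt\lambda\langle w,a\rangle+e\bmod1,$$

with $a\sim\mathcal N(0,I_d)$ and $e\sim\mathcal N(0,\beta^2)$. In parts (a) and (b), estimates hold with probability $1-o(1)$ unless stated otherwise.

*Part (a).* The keys $\kappa_y=\langle w,\mu_y\rangle/\sqrt\lambda$ are independent $\mathcal N(0,1/\lambda)$ variables. By union bounds, they lie in $[-\frac14,\frac14]$ and differ pairwise by at least $N^{-3}$. Let $\pi^*$ sort the items by key. Observe that

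$$\sqrt\lambda\langle w,v\rangle-z\equiv\kappa_y-e\pmod1.\tag{10}$$

We first recover $w$ from $\pi^*$, working in the first $\lambda$ coordinates. Let $\sigma_y=1$ in the right half of the tree and $\sigma_y=-1$ in the left half. Draw one user $(v_y,z_y)$ per item and form $V=\sum_y\sigma_yv_y$.

The signs depend only on the keys, so the component of $V$ orthogonal to $w$ is Gaussian, with norm $O(\sqrt{N\lambda})$. The component along $w$ is $\Omega(N/\lambda)$, because the upper half of $N$ standard Gaussians exceeds the lower half by $\Omega(N)$ in sum. Thus $V/\|V\|$ is within $O(\lambda^{3/2}/\sqrt N)=O(\lambda^{-5/2})$ of $w$.

Next draw $2\lambda$ fresh pairs of users, each pair sharing an item. Their differences satisfy

$$\Delta z\equiv\sqrt\lambda\langle w,\Delta v\rangle+\Delta e\pmod1,\qquad\Delta v\sim\mathcal N(0,2I_\lambda).$$

The rough estimate of $w$ predicts the right side to within $o(1)$, so it determines that real number exactly from $\Delta z$. A $2\lambda\times\lambda$ Gaussian matrix has least singular value $\Omega(\sqrt\lambda)$. Least squares therefore recovers $w$ to within $O(\beta/\sqrt\lambda)$. After rounding to $O(\log N)$ bits per coordinate, we have $\hat w$ with $\sqrt\lambda\|\hat w-w\|\le N^{-4}$.

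Let $t(u)\in[-\frac12,\frac12)$ be congruent to $\sqrt\lambda\langle\hat w,v\rangle-z$ modulo one. The first $\lambda$ coordinates of every $\mu_y$ have norm at most $\lambda$. By (10), a fresh user of $y$ has $|t(u)-\kappa_y|\le N^{-3}/8$, except with probability $\exp(-\Omega(N^2))$.

Estimate each key from one fresh user. Cut $[-\frac12,\frac12]$ midway between consecutive estimates, rounding the cuts to $O(\log N)$ bits. Each node $n$ now owns an interval $(l_n,r_n)$, and we set

$$o(u,n)=N^7\,(t(u)-l_n)(r_n-t(u)).$$

This is an inner product with $(1,t(u),t(u)^2)$, and the model is $O(\lambda\log N)$-compact.

Outside the exceptional event, $t(u)$ is at least $N^{-3}/5$ from every cut. The ancestors of $y$ then score at least $N/25$, and all other nodes have negative scores. Beam size one succeeds, and the loss is exponentially small. The loss is always bounded by a polynomial in $N$, so the risk is $o(1)$.

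*Part (b).* The means $\mu_y/\lambda$ are pairwise at least $\sqrt\lambda$ apart. Polynomially many samples estimate each of them to within distance one. Predicting the nearest estimated mean then fails with probability at most $N\exp(-\Omega(\lambda))$.

*Part (c).* First consider the null experiment, in which $z$ is independent and uniform. For a fixed function $\varphi(u)\in[0,1]$, put

$$T\varphi(\mu)=\mathbb E_{a,z}\,\varphi(a+\mu/\lambda,\,z),\qquad\bar\varphi=\mathbb E_\mu T\varphi(\mu).$$

After averaging over $z$ and rescaling the argument, $T$ is the Gaussian noise operator with $\rho^2=1/(1+\lambda^2)$. Apply Lemma 7 with exponents $\lambda+1$ and $1+1/\lambda$. For large $\lambda$,

$$\|T\varphi\|_{\lambda+1}\le\bar\varphi^{\,\lambda/(\lambda+1)}\le N^{1/(\lambda+1)}(\bar\varphi+1/N)\le2(\bar\varphi+1/N).$$

By Markov's inequality, the bound

$$T\varphi(\mu_y)\le4(\bar\varphi+1/N)\tag{11}$$

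fails with probability at most $2^{-\lambda-1}$.

Let $J=\lfloor\log(N/D)\rfloor$. The shared string and the strings on layers $1,\dots,J$ contain at most $2N$ bits in total. These bits determine at most $3N$ functions of $u$: the softmax probability of each node on those layers, and the indicator that each node on layer $J$ is in the beam.

Call an item *exceptional* if (11) fails for one of these functions. For fixed bits, the items are exceptional independently, each with probability at most $2^{-\lambda/2}$. Hence $8N/\lambda$ or more items are exceptional with probability at most $2^N2^{-4N}$. Take a union bound over all choices of the bits. With probability at least $1-2^{-N}$, every $D$-compact model has fewer than $8N/\lambda$ exceptional items.

Assume this event, and fix any mapping and any $D$-compact model. Each node on layer $j\le J$ has $N/2^j$ items below it, and the softmax probabilities on a layer sum to one. Let $P_j$ be the softmax probability of $n^j(Y)$. Then (11) gives

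$$\mathbb E\big[P_j\,\mathbf 1_{Y\text{ not exceptional}}\big]\le8\cdot2^{-j}.$$

By Markov's inequality, $P_j\le8J^22^{-j}$ holds for all $j\le J$, except with probability $8/\lambda+1/J=o(1)$. In that case

$$\mathcal L(u,y)\ge\tfrac12J(J+1)-J\log(8J^2).\tag{12}$$

The beam indicators sum to at most $k$. The same calculation shows that $n^J(Y)$ survives with probability at most $4(k+1)2^{-J}+8/\lambda=o(1)$. Thus (c) holds in the null experiment.

Finally, take samples $(a,z)$ of either kind in Assumption 1. Pad $a$ with independent Gaussians, draw the vectors $\mu_y$ and the items, and form instances as above. This produces the real experiment or the null experiment, respectively.

Run the learner and evaluate its output on one fresh instance. Accept if the item is retrieved, or if the loss is below the right side of (12), computed to within one bit and with a two-bit margin. This test takes time polynomial in $\lambda$ and accepts with probability $o(1)$ in the null experiment. By Assumption 1, it also accepts with probability $o(1)$ in the real experiment. ∎

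## Appendix B: Auxiliary Lemmas

**Lemma 5 (Edmonds; see [19]).** *Let $\phi$ be submodular on the subsets of $S$, with $\phi(\emptyset)=0$. A base of $\phi$ is a vector $b$ with $b(A)\le\phi(A)$ for all $A$ and $b(S)=\phi(S)$. Then:*

- *$\min_A\phi(A)$ equals the maximum of $\sum_y\min(b_y,0)$ over the bases.*
- *Every base of a sum of such functions is a sum of bases of the summands.*
- *If $\phi$ is also monotone, the maximum of $\langle b,\omega\rangle$ over the polymatroid $\{b\ge0:b(A)\le\phi(A)\text{ for all }A\}$ equals $\int_0^\infty\phi(\{\omega\ge\tau\})\,d\tau$. The greedy algorithm attains it.*

**Lemma 6 ([20]).** *Suppose a polyhedron is described by rational inequalities of polynomial bit length and has a polynomial-time separation algorithm. Then a rational point in it can be found, or emptiness decided, in polynomial time.*

**Lemma 7 (Nelson; see [21, Chapter 11]).** *Let $T_\rho\varphi(\mu)=\mathbb E\,\varphi(\rho\mu+\sqrt{1-\rho^2}\,a)$, where $a$ is standard Gaussian. If $1<r\le p$ and $\rho^2\le(r-1)/(p-1)$, then $\|T_\rho\varphi\|_p\le\|\varphi\|_r$ under the standard Gaussian measure.*
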